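# The exact threshold for estimated extremal sets in tests for relevant deviations from white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastian (2024) tests whether all local autocovariances of a non-stationary time series are at most $\Delta$ in modulus. The critical value is bootstrapped over the lags and times at which the estimate lies within $\rho_n$ of its maximum, and the theory requires $\rho_n$ to exceed the standard error by a power of $n$. We determine how small $\rho_n$ can be.

Let $h_n$ be the bandwidth, let $\sigma/\sqrt{nh_n}$ be the largest standard error near the extremal set, and put $z_n=\sqrt{nh_n}\,\rho_n/\sigma-\sqrt{2\log(1/h_n)}$. We keep the moment, mixing, smoothness and rate conditions of that paper, and assume a nonnegative $C^2$ kernel and a variance bounded below at one maximiser. Then the test has asymptotic level $\alpha<1/2$ if $z_n\to\infty$. This cannot be weakened. For every stationary series in this class that lies on the boundary of the null and has a single extremal lag, $z_n\to z$ gives the limiting rejection probability $1-(1-\alpha)^{1/\Phi(z)}$. For these series, the rule for $\rho_n$ used in that paper's simulations rejects the true null with probability tending to one.

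The critical threshold is half of what is needed to cover the extremal set of these series, so the usual validity argument does not reach it. We use instead a dimension-free inequality for Gaussian vectors with arbitrary covariance.

## 1 Introduction

An exact white noise hypothesis is often stronger than an application needs. For a time series with local autocovariances $\gamma(k,t)$, where $k\ge1$ is the lag and $t\in[0,1]$ is rescaled time, Bastian (2024) therefore studies the relevant hypotheses
$$H_0(\Delta):\ d_\infty\le\Delta\quad\text{vs}\quad H_1(\Delta):\ d_\infty>\Delta,\qquad d_\infty=\sup_{k,t}|\gamma(k,t)|, \tag{1.1}$$
with $\Delta>0$. The test compares the maximum of a kernel estimate $|\hat\gamma|$ with a bootstrap quantile. To gain power, the bootstrap uses only those $(k,t)$ at which $|\hat\gamma|$ is within $\rho_n$ of its maximum. Theorem 2.4 of that paper assumes slightly more than $2J$ moments and requires
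$$\sqrt{nh_n}\,\rho_n\ \gg\ d_n^{1/J}h_n^{-(J+1)/J^2}, \tag{1.2}$$
where $d_n$ is the number of lags. Its simulations use a far smaller threshold, and a better choice is left as a question for future research.

Estimated extremal sets are common in relevant testing. Dette, Kokot and Aue (2020) use them for functional data. For kernel estimators of a mean, Bücher, Dette and Heinrichs (2021) and Heinrichs (2026) require $\sqrt{nh_n}\rho_n/\sqrt{\log(1/h_n)}\to\infty$.

In econometrics the same device is called inequality selection. For a fixed number of inequalities, a slowly diverging margin suffices (Andrews and Soares, 2010). For many inequalities, Chernozhukov, Lee and Rosen (2013) and Chernozhukov, Chetverikov and Kato (2019) use a margin of at least twice a simultaneous critical value. Romano, Shaikh and Wolf (2014) and Bai, Santos and Shaikh (2022) recentre at a simultaneous confidence bound. These methods are designed so that, with high probability, no binding inequality is lost. Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020) do discard binding inequalities at a fixed margin and correct for the selection, but they need independence or special dependence structures.

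**Our Contributions:** Under the assumptions of Section 2.1 we replace (1.2) by a sharp condition.

1. We prove a lower bound on $\rho_n$. For stationary series on the boundary of the null, with one extremal lag and positive long-run variance, we find the limiting rejection probability across the whole transition from $1$ to $\alpha$ (Theorem 2.3). For non-stationary series whose near-extremal sets grow regularly and have asymptotically constant variance, we find the critical constant (Theorem 2.4).
2. We show that the test keeps its level all the way down to the stationary lower bound, without any stationarity assumption (Theorem 2.2). Neither $J$ nor $d_n$ enters the threshold.
3. We show that the implemented rule has asymptotic size one, and that (1.2) costs power at a quadratic peak when $h_n\simeq n^{-1/5}$. A simple data-driven rule avoids both problems (Section 3).

The technical core is Theorem 5.1. For a Gaussian vector with nonpositive mean, discarding all coordinates observed more than $z$ maximal standard deviations below zero raises the level of the maximum test by at most $Ce^{-cz^2}$. This holds in every dimension and for every covariance matrix. We know of no earlier result of this kind. The proof uses the rotation argument of Maurey and Pisier (Pisier, 1986). Rotated copies of a Gaussian field were used to study its near-maximisers by Chatterjee (2014) and by Ding, Eldan and Zhai (2015).

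**Additional Notations.** We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\simeq b_n$ if also $b_n\lesssim a_n$. Positive constants $c,C$ may change between occurrences. "With high probability" means with probability tending to one. $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $x_+=\max(x,0)$. A maximum over the empty set is $0$. Finally,
$$A_n=\sqrt{nh_n},\qquad L_n=\sqrt{2\log(1/h_n)}.$$

## 2 The Test and its Threshold

Let $X_1,\dots,X_n$ be centred, possibly forming a triangular array, with
$$\mathbb E[X_jX_{j+k}]=\gamma(k,j/n)+O(d_n/n) \tag{2.1}$$
uniformly in $k\le d_n$ and $j\le n-k$. Let $\tilde\gamma^{h}(k,\cdot)$ be the local linear smoother of the products $X_jX_{j+k}$ with kernel $K$ and bandwidth $h$. Set
$$\hat\gamma=2\tilde\gamma^{h_n/\sqrt2}-\tilde\gamma^{h_n},\qquad K^*(u)=2\sqrt2K(\sqrt2u)-K(u),\qquad K_j^*(t)=K^*\Big(\frac{j/n-t}{h_n}\Big).$$
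Let $I_n=[h_n,1-h_n]$. Write $d_{\infty,n}$ and $\hat d_{\infty,n}$ for the maxima of $|\gamma|$ and $|\hat\gamma|$ over $k\le d_n$ and $t\in I_n$. The test statistic and the estimated extremal set are
$$\hat T_{n,\Delta}=A_n(\hat d_{\infty,n}-\Delta),$$
$$\hat{\mathcal E}=\{(k,t):k\le d_n,\ t\in I_n\cap n^{-1}\mathbb Z,\ |\hat\gamma(k,t)|\ge\hat d_{\infty,n}-\rho_n\}.$$
The threshold $\rho_n\ge0$ may depend on the data.

With residuals $\hat\epsilon_{jk}=X_jX_{j+k}-\hat\gamma(k,j/n)$ and independent standard normal multipliers $\nu_j$, put
$$\hat B_{jk}=l_n^{-1/2}\sum_{i=0}^{l_n-1}\hat\epsilon_{j+i,k},\qquad Z^*(k,t)=A_n^{-1}\sum_{j\le n-k-l_n+1}\nu_j\hat B_{jk}K^*_j(t).$$
Fix $\alpha\in(0,1/2)$. Let $q^*$ be the $(1-\alpha)$-quantile of
$$T_n^*=\max_{(k,t)\in\hat{\mathcal E}}\operatorname{sign}(\hat\gamma(k,t))\,Z^*(k,t)$$
under the conditional law $\mathbb P^*$ given the data. The test rejects $H_0(\Delta)$ when
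$$\hat T_{n,\Delta}\ge q^*. \tag{2.2}$$
The quantile $q^*$ is nonnegative and nondecreasing in $\rho_n$.

**Remark 2.1.** This is the test (2.7) of Bastian (2024), read as in its proofs. The bootstrap is normalised by $A_n^{-1}$, which matches the scale of $\hat T_{n,\Delta}$, although display (2.6) there prints $A_n^{-2}$. The threshold enlarges the extremal set for both signs of $\hat\gamma$, and only complete blocks are summed.

### 2.1 Assumptions

Let $\beta(j)$ denote the $\beta$-mixing coefficients, taken uniformly in $n$. Define
$$\epsilon_{jk}=X_jX_{j+k}-\mathbb E[X_jX_{j+k}],\qquad H(k,t)=A_n^{-1}\sum_j\epsilon_{jk}K_j^*(t),\qquad \sigma_n^2(k,t)=\operatorname{Var}H(k,t).$$

- **(M)** $\sup_{j,n}\mathbb E|X_j|^{2J+\delta}<\infty$ for some $J\ge8$ and $\delta>0$.
- **(D)** $\sum_j(j+1)^{J-1}\beta(j)^{\delta/(2J+\delta)}<\infty$.
- **(K1)** $K\in C^2(\mathbb R)$ is a symmetric probability density supported in $[-1,1]$, and $h_n\simeq n^{-\gamma_1}$ with $1/7<\gamma_1\le1/5$.
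- **(K2)** The functions $\gamma(k,\cdot)$ and their first two derivatives are bounded and Lipschitz, uniformly in $k$.
- **(R)** $n^{0.325}\lesssim l_n\lesssim n^{1/3}$, $d_n\to\infty$, and $d_n\lesssim n^{-\gamma_0}\sqrt{n/h_n}$ for some $\gamma_0>0$.
- **(V)** $\sigma_n(k_n,t_n)\gtrsim1$ for some points $(k_n,t_n)$ at which $d_{\infty,n}$ is attained.

These are the conditions of Bastian (2024) with two changes. The kernel is nonnegative and has a continuous second derivative. The variance bound is imposed at one maximiser, whereas the original is a blockwise bound at one point of a set that depends on $\rho_n$.

Conditions (M), (D), (K1), (K2) and (R) are in force throughout Sections 2–4. Condition (V) is stated where it is used.

### 2.2 The sharp condition on $\rho_n$

Define the near-extremal sets and the largest standard deviation near the maximum by
$$\mathcal E_n(x)=\{(k,t):k\le d_n,\ t\in I_n,\ A_n(d_{\infty,n}-|\gamma(k,t)|)\le x\},\qquad \bar\sigma_n=\max_{\mathcal E_n(\log n)}\sigma_n .$$

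**Theorem 2.2.** *Assume (V) and $H_0(\Delta)$. If*
$$A_n\rho_n-(\hat T_{n,\Delta})_+\to\infty\quad\text{in probability}, \tag{2.3}$$
*then $\limsup_n\mathbb P(\hat T_{n,\Delta}\ge q^*)\le\alpha$. Condition (2.3) holds in each of the following cases.*

*(a) $A_n\rho_n-\bar\sigma_nL_n\to\infty$ in probability.*

*(b) $\rho_n=(\hat d_{\infty,n}-\Delta)_++\omega_n/A_n$ for some sequence $\omega_n\to\infty$.*

The next theorem shows that neither the constant in (a) nor the divergence of the remainder can be given up.

**Theorem 2.3.** *Let $(X_j)$ be strictly stationary with $d_\infty=\Delta$ attained at a single lag $k_*$. Suppose that*
$$\sigma^2:=\|K^*\|_2^2\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0X_{k_*},X_jX_{j+k_*})>0 .$$
*If $\rho_n\to0$ and $A_n\rho_n/\sigma-L_n\to z\in[-\infty,\infty]$, both in probability, then*
$$\mathbb P(\hat T_{n,\Delta}\ge q^*)\ \longrightarrow\ 1-(1-\alpha)^{1/\Phi(z)}, \tag{2.4}$$
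*where the right side is $1$ for $z=-\infty$. In particular, a deterministic sequence $\rho_n$ gives asymptotic level $\alpha$ for this series if and only if it satisfies (a).*

The failure of small thresholds does not depend on stationarity. Call the intervals $[ih_n,(i+1)h_n)$ *windows*, and let $N_n(x)$ be the number of windows containing the time coordinate of a point of $\mathcal E_n(x)$.

**Theorem 2.4.** *Let $d_\infty=\Delta$ be attained at some $t\in(0,1)$. Suppose that $N_n(1)$ and $N_n(\log n)$ are both $h_n^{-\kappa+o(1)}$ for some $\kappa\in(0,1]$, and that $\sigma_n\to\sigma>0$ uniformly on $\mathcal E_n(\log n)$. Let $A_n\rho_n/(\sigma L_n)\to\theta\in[0,\infty)$ in probability.*

*(i) If $\theta>\sqrt\kappa$, then $\limsup_n\mathbb P(\hat T_{n,\Delta}\ge q^*)\le\alpha$.*

*(ii) If $\theta<\sqrt\kappa$, then $\mathbb P(\hat T_{n,\Delta}\ge q^*)\to1$.*

**Remark 2.5.**

1) A single interior peak with $d_\infty-|\gamma(k_*,t)|\simeq|t-t_*|^p$, $p\ge3$, has $\kappa=1-(1-\gamma_1)/(2p\gamma_1)$. For a quartic peak and $\gamma_1=1/5$ this gives $\kappa=1/2$.

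2) In Theorem 2.3 every pair $(k_*,t)$ is extremal. The proof shows that the range of $A_n\hat\gamma(k_*,\cdot)$ on $I_n$ is $2\sigma L_n+o_{\mathbb P}(1)$. If $A_n\rho_n=\theta\sigma L_n$ with $1<\theta<2$, then $\hat{\mathcal E}$ misses extremal grid points with high probability, and yet the rejection probability tends to $\alpha$.

## 3 Consequences for the Choice of the Threshold

### 3.1 The implemented rule is too small

Section 3.1 of Bastian (2024) uses
$$\rho_n=0.1\,\hat s\,\sqrt{\frac{\log(nh_n)}{nh_n}}, \tag{3.1}$$
where $\hat s^2$ is the empirical variance of $j\mapsto\hat\gamma(k,j/n)$, averaged over $k\le d_n$.

**Corollary 3.1.** *For every series as in Theorem 2.3, the test (2.2) with threshold (3.1) rejects the true hypothesis $H_0(\Delta)$ with probability tending to one. The same holds if $\hat s$ is replaced by the true $\sigma$.*

*Proof.* Theorem 4.1(i) below gives $\hat s=o_{\mathbb P}(1)$. Moreover $0.01\log(nh_n)/L_n^2\to0.01(1-\gamma_1)/(2\gamma_1)<0.03$. In both cases (2.4) applies with $z=-\infty$. ∎

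One such series is the stationary model of that paper's simulations, the Gaussian AR(1) process with coefficient $0.2$, tested at $\Delta=\gamma(1)=5/24$. The corollary is asymptotic and concerns deterministic $h_n$ and $l_n$. It makes no claim about the sample size $n=600$ used there.

### 3.2 Condition (1.2) costs power

**Proposition 3.2.** *Let $\gamma_1=1/5$. Suppose that $d_\infty>0$ is attained only at $(k_*,t_*)$, with $t_*\in(0,1)$ and $\partial_t^2\gamma(k_*,t_*)\ne0$, and that $\sigma_n(k_*,\cdot)\gtrsim1$ near $t_*$. Let $\Delta=d_\infty-c_n/A_n$, where $c_n\to\infty$ and $c_n=o(\sqrt{\log n})$.*

*(i) For every threshold satisfying (1.2), the power tends to $0$.*

*(ii) For rule (b) of Theorem 2.2 with $\log\omega_n=o(c_n^2)$, the power tends to $1$.*

Rule (b) needs no variance estimate. It keeps the points with $|\hat\gamma|\ge\min(\hat d_{\infty,n},\Delta)-\omega_n/A_n$.

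## 4 Proofs

We drop the index $n$ from $h_n,l_n,A_n,L_n$.

### 4.1 Statement and Proof of Theorem 4.1

For fixed $k_0$, let $\mathcal T$ be the set of triples $\tau=(k,s,t)$ with $k\le k_0$, $s=\pm1$ and $t\in I_n\cap n^{-1}\mathbb Z$. For a function $F(k,t)$ we write $F(\tau)=sF(k,t)$.

**Theorem 4.1.**

*(i) We have $\max_{k\le d_n}\sup_{0\le t\le1-k/n}|\hat\gamma-\gamma|(k,t)=o_{\mathbb P}(1)$.*

*(ii) On an extended probability space there are centred Gaussian processes $Z=Z_n$ with*
$$\max_{k\le k_0}\sup_{t\in I_n}|A(\hat\gamma-\gamma)(k,t)-Z(k,t)|=O_{\mathbb P}(n^{-c}).$$
*The standard deviation of $Z$ is $\sigma_n+O(n^{-c})$. Both $Z$ and $h\,\partial_tZ$ have bounded variances. Values of $Z$ at times at least $2h$ apart are mutually independent.*

*(iii) For $B\subset\mathcal T$ let $\pi(B,x)=\mathbb P(\max_BZ>x)$. For all $x_0,c>0$,*
$$\max_{B\subset\mathcal T}\sup_{x\ge x_0}\big|\mathbb P^*(\max_BZ^*>x)-\pi(B,x)\big|=o_{\mathbb P}(1),$$
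$$\sup_{a:\mathcal T\to[0,\infty)}\ \sup_{x\ge x_0}\mathbb P\big(|\max_{\mathcal T}(Z-a)-x|\le n^{-c}\big)\to0 .$$

*Proof.* We use three facts.

First, (D) gives $\beta(j)\lesssim j^{-7}$. Davydov's inequality bounds the covariance of variables $U,V$ at time distance $j$ by $C\beta(j)^{1/2}\|U\|_4\|V\|_4$.

Second, a centred sequence with $\sum_j(j+1)^6\beta(j)^{\delta'/(8+\delta')}<\infty$ satisfies $\|\eta_1+\dots+\eta_m\|_8\lesssim\sqrt m\,\sup_j\|\eta_j\|_{8+\delta'}$ (Doukhan, 1994, Section 1.4.1). We apply this with $8+\delta'=J+\delta/2$ to each residue class modulo $2k$. For weights $|w_j|\le1$ of which at most $m$ are nonzero, this yields
$$\Big\|\sum_jw_j\epsilon_{jk}\Big\|_8\lesssim\sqrt{km}. \tag{4.1}$$

Third, a $C^1$ function on $[0,1]$ satisfies $\sup|F|^8\le\int|F|^8+8\int|F|^7|F'|$. Hence
$$\sup_t\big(\|F(t)\|_8+h\|F'(t)\|_8\big)\le v\quad\Longrightarrow\quad\mathbb E\sup_t|F(t)|^8\lesssim v^8/h. \tag{4.2}$$

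**Step 1: Linearisation.** Put $u_j=(j/n-t)/h$ and
$$m_i=\frac1{nh}\sum_{j\le n-k}u_j^iK(u_j),\qquad R_i=\frac1{nh}\sum_{j\le n-k}u_j^iK(u_j)X_jX_{j+k}.$$
Then $\tilde\gamma^h=(m_2R_0-m_1R_1)/(m_0m_2-m_1^2)$. For $t\in[0,1-k/n]$ the denominator is bounded below, because $K\ge0$ and at least half of its support is filled with design points. The bias is $O(h^2+d_n/n)$.

By (4.1) and (4.2), $\mathbb E\sup_t|R_i-\mathbb ER_i|^8\lesssim h^{-1}(k/(nh))^4$. The sum over $k\le d_n$ is $O(n^{-5\gamma_0}(nh^5)^{-3/2})=o(1)$, which proves (i). For $k\le k_0$ the same bounds give
$$\sup_{0\le t\le1-k/n}|\hat\gamma-\gamma|(k,t)=O_{\mathbb P}(n^{-1/4}). \tag{4.3}$$

Now let $k\le k_0$ and $t\in I_n$. Then $m_0-1$ and $m_1$ are $O(1/(nh))$, and
$$\mathbb ER_0=\gamma+\tfrac12h^2\,\partial_t^2\gamma\int u^2K(u)\,du+O\big(h^3+d_n/n+1/(nh)\big).$$
The term of order $h^2$ cancels in $\hat\gamma$. By (K1) and (R), $A(\hat\gamma-\gamma)=H+O_{\mathbb P}(n^{-c})$ uniformly.

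**Step 2: Coupling.** Let $\epsilon_j=(\epsilon_{jk})_{k\le k_0}$, with undefined entries set to zero. Put $q=\lfloor n^{0.18}\rfloor$ and $q'=\lfloor n^{0.12}\rfloor$. Let $Q\simeq n^{0.97}h$ be a multiple of $q+q'$, so that $Q\gtrsim n^{0.77}$.

Cut $\{1,\dots,n\}$ into consecutive segments $P_i$ of length $Q$, the last possibly shorter. Cut each segment into alternating big and small blocks of lengths $q$ and $q'$. Let $S_i$ be the sum of $\epsilon_j$ over the big blocks of $P_i$, and let $w_i(t)=K^*_{\min P_i}(t)$.

Consider $H-A^{-1}\sum_iw_iS_i$ as $A^{-1}$ times a weighted sum of the $\epsilon_j$. On big blocks, the weights and $h$ times their derivatives are $O(n^{-0.03})$. On small blocks they are $O(1)$, and only $O(nh\,n^{-0.06})$ of them are nonzero. By (4.1) and (4.2), the difference is uniformly $O_{\mathbb P}(n^{-0.03}h^{-1/8})=O_{\mathbb P}(n^{-0.005})$.

Berbee's coupling lemma (Doukhan, 1994, Section 1.2) replaces the big block sums by independent copies. It fails with probability $O((n/q)\beta(q'-k_0))=O(n^{-0.02})$.

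Next we use Yurinskii's coupling (Pollard, 2002, Chapter 10). If $S$ is a sum of independent centred vectors $\zeta_m$ of fixed dimension and $r>0$, there is a centred Gaussian $G$ with the same covariance such that
$$\mathbb P(|S-G|>3r)\lesssim b(1+|\log b|),\qquad b=r^{-3}\sum_m\mathbb E|\zeta_m|^3 .$$
Apply it independently in each segment with $r=n^{-0.02}\sqrt Q$. Then $b\lesssim n^{0.06}\sqrt{q/Q}\lesssim n^{-0.235}$, and there are $O(n^{0.23})$ segments. We obtain independent $G_i\sim N(0,\Gamma_i)$ with $\max_i|S_i-G_i|\le3r$ with high probability.

Define $Z(k,t)=A^{-1}\sum_iw_i(t)G_{ik}$. At each $t$ only $O(n^{0.03})$ weights are nonzero, so the last replacement costs $O(n^{0.03}r/A)=O(n^{-0.005})$.

Let $\Lambda_i=\operatorname{Cov}(\sum_{j\in P_i}\epsilon_j)$. Since $|\mathbb E\epsilon_j\epsilon_{j'}^\top|\lesssim(1+|j-j'|)^{-3}$, we have
$$\Lambda_i=O(Q),\qquad \Gamma_i=\Lambda_i+O(Qq'/q),\qquad \sigma_n^2(k,t)=A^{-2}\sum_iw_i(t)^2\Lambda_{i,kk}+O(n^{-c}).$$
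These relations and the support of $K^*$ give the remaining claims in (ii).

**Step 3: The bootstrap.** Define $B_j=(B_{jk})_{k\le k_0}$ as $\hat B_j$ with $\epsilon$ in place of $\hat\epsilon$, and set both to zero for incomplete blocks. Let $D_i=Q^{-1}\sum_{j\in P_i}B_jB_j^\top$. The covariance decay gives $\mathbb ED_i=\Lambda_i/Q+O(1/l+l/Q)$.

By (4.1), the products $B_{jk}B_{jk'}$ have bounded fourth moments. Davydov's inequality then bounds the variance of each entry of $D_i$ by $Cl/Q$. Since $(n/Q)(l/Q)\lesssim n^{-0.2}$, Chebyshev's inequality and a union bound give
$$\max_i|D_i-\Gamma_i/Q|=O_{\mathbb P}(n^{-c}).$$
By (2.1) and (4.3), $\max_j|\hat B_j-B_j|=O_{\mathbb P}(n^{1/6-1/4})$. By Cauchy–Schwarz, the last display therefore also holds with $\hat B$ in place of $B$. Replacing $K_j^*$ by $w_i$ on $P_i$ changes the conditional covariances of $Z^*$ by $O_{\mathbb P}(n^{-0.03})$. Thus the covariance matrices of $Z^*$ and $Z$ on $\mathcal T$ differ entrywise by $O_{\mathbb P}(n^{-c})$, uniformly.

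We have $|\mathcal T|\lesssim n$. Hence the coordinates with $\operatorname{Var}Z(\tau)\le(\log n)^{-2}$ exceed $x_0/2$ with total probability tending to zero, for $Z$ and for $Z^*$. Discard them and standardise the others.

For a centred Gaussian vector $G\in\mathbb R^p$, $p\ge2$, with unit variances, the following bounds hold uniformly in $y\in\mathbb R^p$.

- Changing each covariance by at most $e$ changes $\mathbb P(G\le y)$ by $O(\sqrt e\log p)$ (Chernozhukov et al., 2022, Proposition 2.1).
- Changing each $y_j$ by at most $e$ changes it by $O(e\sqrt{\log p})$ (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

They give the two claims in (iii). ∎

We record some consequences for $d_\infty>0$. Davydov's inequality and (2.1) give $|\gamma(k,t)|\lesssim\beta(k)^{1/2}$. Fix $k_0$ such that $|\gamma(k,\cdot)|\le d_\infty/2$ for $k>k_0$. For a number $\Delta'$, possibly depending on $n$, put
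$$a(\tau)=A(\Delta'-\gamma(\tau)),\qquad Y=Z-a .$$
By (K2) and (4.2), moving $t$ to the nearest grid point changes $Y$ by $O_{\mathbb P}(n^{-c})$, uniformly in $t$. Theorem 4.1 therefore gives
$$\hat T_{n,\Delta'}=\max_{\mathcal T}Y+O_{\mathbb P}(n^{-c}). \tag{4.4}$$
Identify $(k,t)\in\hat{\mathcal E}$ with $(k,\operatorname{sign}\hat\gamma(k,t),t)$. If $\rho_n=o_{\mathbb P}(1)$, then with high probability
$$\{Y\ge\max Y-A\rho_n+n^{-c}\}\ \subset\ \hat{\mathcal E}\ \subset\ \{Y\ge\max Y-A\rho_n-n^{-c}\}\ \subset\ \mathcal T. \tag{4.5}$$
Finally, by (ii) the maximum of $|Z|$ over one window has bounded expectation. Suppose that $B\subset\mathcal T$ meets $N$ windows and that the standard deviation of $Z$ is at most $v$ on $B$. Gaussian concentration gives
$$\pi(B,C+vx)\le Ne^{-x^2/2},\qquad x\ge0. \tag{4.6}$$
In particular $\max_{\mathcal T}|Z|=O_{\mathbb P}(L)$.

### 4.2 Proof of Theorem 2.2

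Rule (b) satisfies (2.3) by definition. If $d_\infty<\Delta$, Theorem 4.1(i) gives $\hat T_{n,\Delta}<0\le q^*$ with high probability, and all claims follow. So let $d_\infty=\Delta$.

Take $\Delta'=\max(d_{\infty,n},\Delta-1/A)$ and $T'=\hat T_{n,\Delta'}$. Then $a\ge0$ and $0\le T'-\hat T_{n,\Delta}\le1$.

With high probability $Y<0$ outside $\mathcal E_n(\log n)$. By (4.4) and (4.6),
$$(\hat T_{n,\Delta})_+\le\bar\sigma_nL+O_{\mathbb P}(1).$$
So (a) implies (2.3). The same bound shows that replacing $\rho_n$ by $\min(\rho_n,A^{-1}\log n)$ preserves (2.3). This replacement can only lower $q^*$, so we may use (4.5).

**Step 1: For every $x_0>0$ we have $\limsup_n\mathbb P(T'\ge\max(q^*,x_0))\le\alpha$.**

Fix $\eta\in(0,1/4)$ and choose $z$ with $4e^{-z^2/882}\le\eta^2$. Let $v$ be a constant bound on the standard deviations of $Z$, and let $S=\{Y\ge-zv\}$. By (2.3), (4.4) and (4.5), $S\subset\hat{\mathcal E}$ with high probability.

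Let $x$ be the smallest number in $[x_0,\infty)$ with $\mathbb P(\max Y>x)\le\alpha+2\eta$. Suppose that $x>x_0$. Then equality holds, because $\max Y$ has no positive atoms. Theorem 5.1 and Markov's inequality show that $\pi(S,x)\ge\alpha+\eta$ with probability at least $1-\eta$. Theorem 4.1(iii) is uniform in the set, so $q^*>x$ with probability at least $1-\eta-o(1)$.

Whether $x>x_0$ or $x=x_0$, it follows that
$$\mathbb P(T'\ge\max(q^*,x_0))\le\mathbb P(T'\ge x)+\eta+o(1)\le\alpha+3\eta+o(1).$$
The last step uses (4.4) and the second claim of Theorem 4.1(iii). Now let $\eta\to0$.

**Step 2: Removing $x_0$.** If $\Delta'=\Delta-1/A$, rejection implies $T'\ge q^*+1\ge\max(q^*,1)$.

Otherwise $\Delta'=d_{\infty,n}$. At the grid point nearest to the maximiser in (V), we have $a=o(1)$ and a standard deviation of at least some $c_0>0$. By (2.3) and (4.5), this point lies in $\hat{\mathcal E}$ with high probability. Since $\alpha<1/2$, we can choose $x_0\in(0,1]$ with $\bar\Phi(x_0/c_0)>\alpha$. Theorem 4.1(iii) then gives $q^*\ge x_0$ with high probability.

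In both cases rejection implies $T'\ge\max(q^*,x_0)$, apart from an event of vanishing probability. Step 1 completes the proof. ∎

### 4.3 Proof of Theorem 2.3

Take $\Delta'=\Delta$ and let $s$ be the sign of $\gamma(k_*)$. Then $a=0$ on the triples $(k_*,s,t)$ and $a\gtrsim A$ on all others. By (4.5), only the former occur in $\hat{\mathcal E}$, with high probability.

**Step 1: A stationary process.** By stationarity,
$$\Gamma_{i,k_*k_*}=|P_i|\sigma^2/\|K^*\|_2^2+O(Qn^{-c}).$$
Realise the standardised variables $sG_{ik_*}$ as standardised increments of a Brownian motion $W$ over consecutive intervals of lengths $|P_i|/(nh)$. Put
$$\xi(u)=\|K^*\|_2^{-1}\int K^*(v-u)\,dW(v),\qquad u\in U=[1,h^{-1}-1].$$
The Gaussian variable $sZ(k_*,t)-\sigma\xi(t/h)$ has standard deviation $O(n^{-c})$. Hence $\bar\sigma_n=\sigma+O(n^{-c})$, condition (V) holds, and a union bound over the grid gives
$$\max_t|sZ(k_*,t)-\sigma\xi(t/h)|=O_{\mathbb P}(n^{-c}). \tag{4.7}$$
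Integration by parts bounds $\sup_U|d\xi/du|$ by $C\sup_{[0,1/h]}|W|=O_{\mathbb P}(h^{-1/2})$. Passing between $U$ and the grid therefore also costs only $O_{\mathbb P}(n^{-c})$.

The process $\xi$ is stationary with unit variance. Its covariance is twice differentiable and vanishes outside $[-2,2]$. Let $\lambda=\|(K^*)'\|_2/(2\pi\|K^*\|_2)$, and for $y>0$ put
$$b(y)=\sqrt{L^2+2\log(\lambda/y)} .$$
The upcrossings of the level $b(y)$, with time multiplied by $h$, converge to a Poisson process of intensity $y$ on $[0,1]$, and $\mathbb P(\max_U\xi\le b(y))\to e^{-y}$ (Leadbetter, Lindgren and Rootzén, 1983, Theorems 8.2.5 and 9.1.2).

For fixed $y\ne y'$ we have $|b(y)-b(y')|\simeq1/L$. Errors of order $n^{-c}$ are thus absorbed by arbitrarily small changes of $y$. In particular
$$\mathbb P(\hat T_{n,\Delta}\ge\sigma b(y))\to1-e^{-y},\qquad\max_U\xi=L+o_{\mathbb P}(1). \tag{4.8}$$
By symmetry $\min_U\xi=-L+o_{\mathbb P}(1)$, which gives Remark 2.5(2).

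**Step 2: The maximum over a random level set.** Let $\xi_1,\xi_2$ be independent copies of $\xi$. For fixed $v\in\mathbb R$ and $y>0$ define
$$p_n=\mathbb P\big(\xi_1(u)\le b(y)\text{ for all }u\in U\text{ with }\xi(u)\ge v\ \big|\ \xi\big).$$
We claim that
$$p_n\to e^{-y\bar\Phi(v)}\quad\text{in probability}. \tag{4.9}$$

For $m=1,2$, let $O_m$ be the subset of $U$ on which at least one of $\xi_1,\dots,\xi_m$ exceeds $b(y)$. Then
$$\mathbb Ep_n^m=\mathbb P(\xi<v\text{ on }O_m).$$
By the Poisson limit, the number $M$ of component intervals of $O_m$ converges in law to a Poisson variable with mean $my$. With high probability these intervals are more than $2$ apart. Their expected total length is at most $mh^{-1}\bar\Phi(b(y))\lesssim1/L$.

Given $O_m$, the restrictions of $\xi$ to such intervals are independent. By stationarity and continuity, each stays below $v$ with probability $\Phi(v)+o_{\mathbb P}(1)$. Therefore
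$$\mathbb Ep_n^m=\mathbb E\,\Phi(v)^M+o(1)\to e^{-my\bar\Phi(v)} .$$
The cases $m=1,2$ prove (4.9).

**Step 3: The rejection probability.** Let $z$ be finite and $\eta>0$. By (4.5), (4.7) and (4.8), the following hold with high probability.

- Every time $t$ in $\hat{\mathcal E}$ satisfies $\xi(t/h)\ge-z-\eta$.
- For every $u\in U$ with $\xi(u)\ge-z+\eta$, the grid point nearest to $uh$ belongs to $\hat{\mathcal E}$.

Apply Theorem 4.1(iii), then (4.7) to an independent copy, and then (4.9) with $v=-z\pm\eta$. Letting $\eta\to0$ gives, for every $y>0$,
$$\mathbb P^*(T_n^*\le\sigma b(y))\to e^{-y\Phi(z)}\quad\text{in probability}.$$
Put $y_0=-\log(1-\alpha)/\Phi(z)$. For $y_1<y_0<y_2$ we obtain $\sigma b(y_2)\le q^*\le\sigma b(y_1)$ with high probability. By (4.8), the rejection probability tends to $1-e^{-y_0}$, which is (2.4).

Monotonicity in $\rho_n$ gives the case $z=-\infty$ and the upper bound $\alpha$ for $z=\infty$. For the lower bound at $z=\infty$, enlarge $\hat{\mathcal E}$ to all triples $(k_*,s,t)$. This gives $\mathbb P^*(T_n^*\le\sigma b(y))\ge e^{-y}-o_{\mathbb P}(1)$, and (4.8) applies as before.

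Finally, (a) is sufficient for level $\alpha$ by Theorem 2.2. If a deterministic $\rho_n$ violates (a), then $A\rho_n/\sigma-L\to z<\infty$ along a subsequence. Along it, the limit (2.4) exceeds $\alpha$. ∎

### 4.4 Proof of Theorem 2.4

Take $\Delta'=\Delta$, which equals $d_{\infty,n}$ for large $n$. The set $\mathcal E_n(1)$ contains $h^{-\kappa+o(1)}$ points whose times are at least $2h$ apart. At these points $Z$ has independent values with standard deviation $\sigma+o(1)$. This bounds $\hat T_{n,\Delta}$ from below.

For the upper bound, recall that $Y<0$ outside $\mathcal E_n(\log n)$ with high probability, and apply (4.6) on that set. Together the two bounds give
$$\hat T_{n,\Delta}=(\sigma\sqrt\kappa+o_{\mathbb P}(1))L .$$
If $\theta>\sqrt\kappa$, then (2.3) holds, and so does (V). This proves (i).

If $\theta<\sqrt\kappa$, put $e=(\sqrt\kappa-\theta)/2$. By (4.5), with high probability every point of $\hat{\mathcal E}$ has $Y\ge e\sigma L$. Such a point lies in $\mathcal E_n(\log n)$ and has $Z\ge e\sigma L$.

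By (4.6), applied to single windows, the expected number of windows containing such a point is at most $h^{-\kappa+e^2+o(1)}$. Markov's inequality gives the same bound on the number of windows that $\hat{\mathcal E}$ meets, with high probability. Now (4.6) and Theorem 4.1(iii) yield
$$q^*\le\big(\sigma\sqrt{\kappa-e^2}+o_{\mathbb P}(1)\big)L,$$
which proves (ii). ∎

### 4.5 Proof of Proposition 3.2

Take $\Delta'=d_\infty$. Since $Ah^2\simeq1$, we have $a\simeq(t-t_*)^2/h^2$ at the extremal lag and sign, and $a\gtrsim A$ elsewhere. Summing (4.6) over windows gives $\max(Z-a/2)=O_{\mathbb P}(1)$. Hence $\max Y=O_{\mathbb P}(1)$ and $\hat T_{n,\Delta}=c_n+O_{\mathbb P}(1)$.

(i) By (1.2) and monotonicity it suffices to treat $A\rho_n=h^{-1/J}$. By (4.5), $\hat{\mathcal E}$ contains $\{a\le h^{-1/J}/2\}$ with high probability. This set contains at least $ch^{-1/(2J)}$ points at which $Z$ has independent values with variances bounded below. Theorem 4.1(iii) gives $q^*\ge cL$ with high probability, whereas $c_n=o(L)$.

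(ii) Here $A\rho_n=c_n+\omega_n+O_{\mathbb P}(1)$, and $c_n+\omega_n=n^{o(1)}$. By (4.5), $a\le2A\rho_n+O_{\mathbb P}(1)$ on $\hat{\mathcal E}$. So $\hat{\mathcal E}$ meets $O_{\mathbb P}(\sqrt{c_n+\omega_n})$ windows. By (4.6) and Theorem 4.1(iii),
$$q^*=O_{\mathbb P}\big(\sqrt{\log(c_n+\omega_n)}\big)=o_{\mathbb P}(c_n).\qquad∎$$

## 5 Dimension-Free Selection for Gaussian Maxima

This section does not use the preceding ones. Let $Z$ be a centred Gaussian vector in $\mathbb R^p$ with variances at most $v^2$, where $v>0$. Let $a\in[0,\infty)^p$ and $Y=Z-a$. For $B\subset\{1,\dots,p\}$ put $\pi(B,x)=\mathbb P(\max_BZ>x)$. For a random set, $\pi$ is evaluated at the realised set, so it refers to an independent copy $Z'$ of $Z$.

**Theorem 5.1.** *Let $z>0$ and $S=\{j:Y_j\ge-zv\}$. For every $x\ge0$,*
$$\mathbb E\Big[\big(\mathbb P(\max_jY_j>x)-\pi(S,x)\big)_+\Big]\le4e^{-z^2/882}.$$

Coordinates with small $a_j$ are easy to handle, because the maximiser of $Z'$ among them is likely to be selected. Coordinates with large $a_j$ are rarely selected, yet together they may determine $\max Y$. In that case we rotate $(Z,Z')$, by an angle adapted to the size of $a_j$, to find a coordinate that is selected and is also large in $Z'$.

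*Proof.* By scaling let $v=1$. Put $u=z/21$ and $\varepsilon=e^{-u^2/2}$, so that the claimed bound is $4\varepsilon$. We may assume $\varepsilon\le1/4$. We use $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\geq0$, and break ties between maximisers by taking the smallest index. Let
$$J_0=\{j:a_j<20u\},\qquad J_1=\{j:a_j\ge20u\}.$$

**Case 1: $\mathbb P(\max_{J_1}Y>x)\le\bar\Phi(u)$.** Since $Y\le Z$,
$$\mathbb P(\max Y>x)\le\pi(J_0,x)+\bar\Phi(u).$$
If $J_0$ is empty we are done. Otherwise let $j'$ maximise $Z'$ over $J_0$. Then
$$\pi(J_0,x)-\pi(S,x)\le\mathbb P(j'\notin S\mid Z).$$
The index $j'$ is independent of $Z$, and $j'\notin S$ implies $Z_{j'}<-u$. The expectation in the theorem is therefore at most $2\bar\Phi(u)\le\varepsilon$.

**Case 2: $\mathbb P(\max_{J_1}Y>x)>\bar\Phi(u)$.** It suffices to show that
$$\mathbb P(Z'_j>x\text{ for some }j\in S)\ge1-4\varepsilon, \tag{5.1}$$
because the left side is $\mathbb E\,\pi(S,x)$.

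The variable $\max_{J_1}Y$ is a $1$-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality gives
$$\mathbb P(\max_{J_1}Y>x-2u)\ge\Phi(u)\ge1-\varepsilon/2. \tag{5.2}$$

*Step 1: One rotation for each scale.* Put $R=x+u$. For $m\ge0$ let
$$b_m=20u\,2^m,\qquad u_m=2^{m/2}u,\qquad C_m=\{j:b_m\le a_j<2b_m\}.$$
For nonempty $C_m$ set $f_m(w)=\max_{j\in C_m}(w_j-a_j)$, and define $\phi_m\in(0,\pi/2)$ by
$$\cos\phi_m=\frac{3b_m}{R+3b_m}.$$
For each angle $\phi$, the vectors
$$U^\phi=Z\cos\phi+Z'\sin\phi,\qquad V^\phi=-Z\sin\phi+Z'\cos\phi$$
are independent copies of $Z$. Let $j(\phi)$ attain $f_m(U^\phi)$. Given $U^\phi$, the variable $V^\phi_{j(\phi)}$ is centred Gaussian with variance at most one.

The map $\phi\mapsto f_m(U^\phi)$ is Lipschitz, with derivative $V^\phi_{j(\phi)}$ almost everywhere. Following Maurey and Pisier, we apply Jensen's inequality. For $\lambda>0$,
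$$\mathbb E\,e^{\lambda(f_m(Z)-f_m(U^{\phi_m}))}\le\frac1{\phi_m}\int_0^{\phi_m}\mathbb E\,e^{-\lambda\phi_mV^\phi_{j(\phi)}}\,d\phi\le e^{\lambda^2\phi_m^2/2}.$$
Consequently each of the inequalities
$$f_m(U^{\phi_m})\ge f_m(Z)-\phi_mu_m,\qquad\big|V^{\phi_m}_{j(\phi_m)}\big|\le u_m \tag{5.3}$$
fails with probability at most $e^{-u_m^2/2}\le\varepsilon^{m+1}$. They hold for all $m$ simultaneously with probability at least $1-8\varepsilon/3$.

Combining this with (5.2), with probability at least $1-4\varepsilon$ there is an $m$ for which (5.3) holds and $f_m(Z)>x-2u$. Fix such an $m$ and abbreviate $b=b_m$, $\phi=\phi_m$, $j=j(\phi)$, $U=U^\phi$ and $V=V^\phi$. Since $\phi\le2\sin\phi$,
$$U_j\ge x+a_j-2u-2u_m\sin\phi. \tag{5.4}$$

*Step 2: $Z'_j>x$.* We have $3u+2u_m\le b/4$, so (5.4) gives $U_j\ge R+3b/4$. Also $\sin^2\phi=R(R+6b)/(R+3b)^2$, and
$$(R+\tfrac34b)^2(R+6b)-(R+\tfrac14b)(R+3b)^2=\tfrac b{16}(20R^2-15Rb+18b^2)\ge0 .$$
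Hence $U_j\sin\phi\ge\sqrt{R^2+Rb/4}$.

The function $R\mapsto\sqrt{R^2+Rb/4}-R$ is increasing, $R\ge u$, and $ub/4=5u_m^2$. Therefore $U_j\sin\phi\ge x+\sqrt5\,u_m$, and
$$Z'_j=U_j\sin\phi+V_j\cos\phi\ge x+(\sqrt5-1)u_m>x .$$

*Step 3: $j\in S$.* Let $w=1-\cos\phi=R/(R+3b)$. Then $\sin\phi\le\sqrt{2w}$ and
$$(x+a_j)w\le(R+2b)w=R-bw .$$
From $Z_j=U_j\cos\phi-V_j\sin\phi$, (5.3) and (5.4) we obtain
$$\begin{aligned}Y_j&\ge x-(x+a_j)w-2u-3u_m\sin\phi\\&\ge-3u+bw-3u_m\sqrt{2w}\\&\ge-3u-\frac{9u_m^2}{2b}\ \ge\ -4u .\end{aligned}$$
Thus $j\in S$, and (5.1) follows. ∎

**Corollary 5.2.** *Let $\alpha\in(0,1/2)$ and let $q(B)$ be the $(1-\alpha)$-quantile of $\max_BZ$. Then*
$$\mathbb P\big(\max_jY_j>q(S)\big)\le\alpha+4e^{-z^2/1764}.$$

*Proof.* Put $\eta=2e^{-z^2/1764}$. Since $q(S)\ge0$, the claim is clear if $\mathbb P(\max Y>0)\le\alpha+\eta$. Otherwise choose $x>0$ with $\mathbb P(\max Y>x)=\alpha+\eta$. Theorem 5.1 and Markov's inequality give $\mathbb P(\pi(S,x)\le\alpha)\le\eta$. Outside this event $q(S)>x$. The rejection probability is therefore at most $\alpha+2\eta$. ∎

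We have not optimised the constants, but the order $z^2$ in the exponent is best possible. For independent standard normal coordinates and $a=0$ we have $|S|/p\to\Phi(z)$ as $p\to\infty$. The probability in Corollary 5.2 then tends to $1-(1-\alpha)^{1/\Phi(z)}$, which exceeds $\alpha$ by an amount of order $\bar\Phi(z)$.

## References

Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78, 119–157.

Bai, Y., Santos, A. and Shaikh, A. M. (2022). A two-step method for testing many moment inequalities. *J. Bus. Econom. Statist.* 40, 1070–1080.

Bastian, P. (2024). Detecting relevant deviations from the white noise assumption for non-stationary time series. arXiv:2411.06909.

Bücher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. *Ann. Statist.* 49, 3583–3617.

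Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* 86, 1867–1900.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2562–2586.

Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. *Econometrica* 81, 667–737.

Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48, 1168–1192.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43, 3468–3493.

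Doukhan, P. (1994). *Mixing: Properties and Examples.* Springer.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21, e65–e79.

Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

Romano, J. P., Shaikh, A. M. and Wolf, M. (2014). A practical two-step method for testing moment inequalities. *Econometrica* 82, 1979–2002.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* 114, 1291–1304.
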